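\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,float}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\title{\bf The Effective Degrees of Freedom of a Sample Autocovariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wishart mixture models cluster time series by treating each sample autocovariance matrix as a Wishart matrix. The windows that form this matrix are dependent, so the degrees of freedom must be adjusted. We ask for the largest value at which the Wishart model understates the expectation of no convex loss. We find this value exactly for all sufficiently long stationary Gaussian series with a bounded, positive, nonconstant spectral density, and for circular Gaussian series of every length. For the sliding windows of an autoregression it is, up to a vanishing error, the sample size divided by an explicit function of the autoregressive roots. The same value is the exact threshold above which the Wishart likelihood splits a homogeneous population. With windows of length $K$, estimating the degrees of freedom by maximum likelihood overshoots this threshold asymptotically by a factor of at least $(K+1)/2$.
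\end{abstract}

\section{Introduction}

A stationary series is often summarized by the $K\times K$ matrix of its first sample autocovariances. Ren and Barnett (2020) cluster series by fitting a Wishart mixture model (WMM) to these matrices. They observe that each window of $K$ consecutive values contributes a Wishart matrix with one degree of freedom, and that the $n$ contributions are dependent. They use either $n$ degrees of freedom or $\lambda n$, with $\lambda$ fitted by maximum likelihood. For $K\ge2$ no choice makes the model correct, since an autocovariance matrix is Toeplitz and a Wishart matrix is not. Can the degrees of freedom at least be chosen so that the model errs only on the side of caution, and how large can they then be?

Effective degrees of freedom are usually defined by matching moments (Satterthwaite, 1946; Tan and Gupta, 1983). Bailly et al.\ (2026) bound the error of this approximation for sums of independent Wishart matrices, and Li et al.\ (2026) read the degrees of freedom in a Wishart mixture as an effective sample size under temporal dependence. An approximation can err in either direction. One-sided comparisons are classical for weighted sums of scalar chi-squares (H\'ajek, 1957) and for weighted sums of exchangeable variables or matrices (Marshall and Proschan, 1965; Eaton and Olshen, 1972). For dependent Gaussian vectors, the closest result we know is the sharp H\"older inequality of Chen et al.\ (2015), a form of the Brascamp--Lieb inequality. It bounds the moment generating function of a scatter matrix by that of a Wishart matrix.

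Most losses of a covariance estimate are not functions of a single linear statistic, and comparing all linear statistics does not give a multivariate convex comparison (Pinelis, 2025). General theorems that pass from moment bounds to convex domination require a dilation (van Handel, 2025; Khribch and Ch\'erief-Abdellatif, 2026). We obtain the comparison for all convex functions with no loss in the constant. For an AR($p$) series with polynomial $\prod_j(1-\alpha_jz)$ and $p\le K$, we show that $n$ sliding windows are worth $n/M+O(1/n)$ independent ones, where
\begin{equation}\label{AR}
M=K-p+\max_{\omega}\sum_{j=1}^p\frac{1-|\alpha_j|^2}{|1-\alpha_je^{i\omega}|^2}.
\end{equation}

Section \ref{methods} defines the problem. Section \ref{results} states two comparison theorems for random matrices, applies them to stationary series, and draws consequences for the WMM. Proofs are in the Appendix.

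\section{Methods}\label{methods}

\subsection{Scatter Matrices and Notation}

Let $\mathbb S$ be the space of real symmetric $K\times K$ matrices, with inner product $\tr(AB)$ and dimension $d=K(K+1)/2$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $I$ for the identity.

A \emph{Gaussian scatter matrix} is a matrix $\hat\Sigma=ZZ^T$, where $Z$ has $K$ rows and centered, jointly Gaussian entries, and $\Sigma=E\hat\Sigma$ is positive definite. We put
\begin{equation}\label{m}
U=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2},\qquad
m=\big\|\operatorname{Cov}\big(\operatorname{vec}(\Sigma^{-1/2}Z)\big)\big\|^{-1}.
\end{equation}
Thus $\tr U$ is a weighted sum of independent $\chi^2_1$ variables, and its largest weight is $1/m$.

Let $(Y_t)$ be a centered stationary Gaussian series with autocovariance $\gamma(k)=\int f(\omega)e^{ik\omega}$. All integrals over frequency are taken against $\mathrm d\omega/2\pi$ on $[-\pi,\pi]$. The window $\mathbf y^{(t)}=[Y_t,\dots,Y_{t+K-1}]^T$ has covariance matrix $\Sigma_0$. Ren and Barnett introduce two statistics, which we divide by $n$. The \emph{window matrix} and the \emph{Toeplitz matrix} are
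$$
\frac1n\sum_{t=1}^n\mathbf y^{(t)}\mathbf y^{(t)T}
\qquad\text{and}\qquad
\big[\hat\gamma(|r-c|)\big]_{r,c=1}^K,\quad
\hat\gamma(k)=\frac1n\sum_{t=1}^{n-k}Y_tY_{t+k}.
$$
Both are Gaussian scatter matrices. For the second, the columns of $\sqrt n\,Z$ are the windows of $Y_1,\dots,Y_n$ padded with zeros. We write $m_n$ for the value of \eqref{m}.

A \emph{circular} series is a stationary series indexed by the integers modulo $n$. Its window matrix is Toeplitz. This is the model that underlies the Whittle likelihood.

\subsection{Conservative Degrees of Freedom}

The Wishart law $\mathcal W_K(I,\nu)$ exists for $\nu\in\{1,\dots,K-1\}\cup(K-1,\infty)$, and we call these values admissible. Let $V_\nu$ be such a Wishart matrix divided by $\nu$, so that $EV_\nu=EU=I$.

We write $X\cx X'$ if $EF(X)\le EF(X')$ for every convex $F$. By monotone convergence, this extends to lower semicontinuous convex functions that take the value $+\infty$. We call an admissible $\nu$ \emph{conservative} if
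$$
U\cx V_\nu .
$$
By the theorem of Strassen (1965), this holds exactly when there is a coupling with $E[V_\nu\mid U]=U$. The Wishart model then describes the actual statistic with extra noise added. The \emph{effective degrees of freedom} is the largest conservative $\nu$.

\subsection{The Spectral Ratio}

With $e(\omega)=[1,e^{i\omega},\dots,e^{i(K-1)\omega}]^T$, define
$$
v(\omega)=\sqrt{f(\omega)}\,\Sigma_0^{-1/2}e(\omega),\qquad
M=\operatorname*{ess\,sup}_\omega|v(\omega)|^2 .
$$
Then $\int vv^*=I$. The function $|v|^2=f\,e^*\Sigma_0^{-1}e$ is the ratio of the spectral density to the spectrum $1/(e^*\Sigma_0^{-1}e)$ of Capon (1969).

\section{Results}\label{results}

\subsection{Comparison Results}

The first result holds in every dimension and at every sample size.

\begin{theorem}\label{thm1}
Let $\rho_1,\dots,\rho_L$ be positive semidefinite matrices with $\tr\rho_j\le1$. Suppose that $a_j>0$ and $\sum_ja_j\rho_j=\nu I$, with $\nu$ admissible. Then, for independent chi-square variables,
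$$
\sum_j\chi^2_{a_j}\,\rho_j\ \cx\ \nu V_\nu .
$$
Consequently, consider the window matrix of a centered circular Gaussian series whose $n\times n$ covariance matrix has eigenvalue $f_j$ at $\omega_j=2\pi j/n$, and assume $\Sigma\succ0$. An admissible $\nu$ is conservative if and only if
$$
\nu\le m=\frac{n}{\max_j f_j\,e(\omega_j)^*\Sigma^{-1}e(\omega_j)} .
$$
\end{theorem}

The circular case uses the independence of the periodogram ordinates. The next theorem needs no independence.

\begin{theorem}\label{thm2}
Let $\hat\Sigma$ be a Gaussian scatter matrix.
\begin{enumerate}
\item[(a)] No $\nu>m$ is conservative. For admissible $\nu\le m$, we have $\tr(AU)\cx\tr(AV_\nu)$ for each $A\in\mathbb S$.
\item[(b)] There is an absolute constant $C$ with the following property. Suppose that $\hat\Sigma\succ0$ almost surely, $0<\delta\le1/2$, $CK^{30}\delta^{-8}\le\nu_0\le m$, and
\begin{equation}\label{gap}
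\Var\tr(AU)\le(1-\delta)\,\frac{2|A|^2}{\nu_0}\qquad\text{for all }A\in\mathbb S.
\end{equation}
Then every admissible $\nu\le\nu_0$ is conservative.
\item[(c)] There is a Gaussian scatter matrix with $K=6$ and $m=2$ for which $\nu=2$ is not conservative.
\end{enumerate}
\end{theorem}

Part (a) is essentially the classical scalar comparison. For the window matrix and exponential test functions it follows from Theorem 1 of Chen et al.\ (2015). Part (c) shows that Theorem \ref{thm1} and part (b) cannot be deduced from it.

Condition \eqref{gap} asks that the variances fall below the Wishart variances $2|A|^2/\nu_0$ by a fixed factor. By (a), it always holds for $\nu_0=(1-\delta)m$. Hence, for fixed $K$, the effective degrees of freedom is $(1-o(1))m$ as $m\to\infty$, uniformly over nonsingular Gaussian scatter matrices. This includes vector series and sums of Wishart matrices with unequal scales. For scalar stationary series we will be able to take $\nu_0=m$.

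\subsection{Stationary Series}

\begin{theorem}\label{thm3}
Let $f$ be bounded and positive almost everywhere.
\begin{enumerate}
\item[(a)] For the window matrix, $m_n\ge n/M$ for all $n$, and $m_n/n\to1/M$. For the Toeplitz matrix, $\liminf m_n/n>0$ and
$$
\limsup\frac{m_n}{n}\le\frac1{\max\{M,\ \gamma(0)[\Sigma_0^{-1}]_{KK}\}}.
$$
\item[(b)] For a causal AR($p$) series with $p\le K$, the constant $M$ is given by \eqref{AR}, and the window matrix has $m_n=n/M+O(1/n)$.
\item[(c)] $M\ge K$, with equality only for white noise.
\end{enumerate}
\end{theorem}

The identity behind \eqref{AR} is a reproducing kernel formula that is familiar in system identification (Ninness et al., 1999). We can now answer the question of the Introduction.

\begin{theorem}\label{thm4}
Let $f$ be bounded, positive almost everywhere, and not almost everywhere constant. There is an $n_0=n_0(f,K)$ such that, for $n\ge n_0$ and for either the window matrix or the Toeplitz matrix, an admissible $\nu$ is conservative if and only if $\nu\le m_n$.
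\end{theorem}

White noise is excluded, but for its window matrix the answer lies between $\lfloor n/K\rfloor$ and $m_n=n/K$ whenever $n\ge K$. Indeed, sorting the windows by $t$ modulo $K$ writes $U$ as a convex combination of normalized Wishart matrices, each with at least $\lfloor n/K\rfloor$ degrees of freedom.

\subsection{Examples}

For an AR(1) series with coefficient $\phi$, formula \eqref{AR} gives $M=K-1+(1+|\phi|)/(1-|\phi|)$. For any autoregression, each further lag in the window adds one to $M$. Table \ref{tab} evaluates \eqref{AR} for the four autoregressions simulated by Ren and Barnett.

\begin{table}[H]
\centering
\caption{\textbf{The Constant $M$ for $K=3$.} The last column is a lower bound on $m_n$ for $n=100$ windows.}\label{tab}
\begin{tabular}{|c||ccc|}
\hline
AR coefficients & Roots $\alpha_j$ & $M$ & $100/M$\\
\hline
$(0.60,-0.05)$ & $0.5,\ 0.1$ & $47/9$ & 19.1\\
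$(0.50,-0.10)$ & $0.25\pm0.194i$ & $4$ & 25.0\\
$(0.75,-0.05)$ & $0.676,\ 0.074$ & $22/3$ & 13.6\\
$(0.65,-0.10)$ & $0.4,\ 0.25$ & $5$ & 20.0\\
\hline
\end{tabular}
\end{table}

The window and Toeplitz matrices differ only in boundary terms, yet their effective degrees of freedom can differ at first order. Take $K=3$ and a double root $\alpha=0.9$. The window matrix has about $n/39$. Since $\gamma(0)[\Sigma_0^{-1}]_{KK}=(1+\alpha^2)/(1-\alpha^2)^3>263$, the Toeplitz matrix eventually has fewer than $n/263$.

\subsection{Application: Wishart Mixture Models}

Suppose that the WMM uses the correct group means and a common conservative $\nu>K-1$. The log loss $-\log\hat z_{ig}$ of the soft label of the true group is a log-sum-exp of affine functions of the scatter matrix, so it is convex. Its expectation under the time series is therefore at most what the Wishart model predicts. The same holds for Stein's loss and for the estimation error of $\hat\Sigma$ in any norm.

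Above the threshold $m$, the likelihood finds groups that do not exist.

\begin{theorem}\label{thm5}
Suppose that all individuals have the same Gaussian scatter law, with $\hat\Sigma\succ0$ almost surely.
\begin{enumerate}
\item[(a)] Fix $\nu>K-1$, and consider the expected log likelihood of finite Wishart mixtures with $\nu$ degrees of freedom. If $\nu\le m$, it is maximized by one group with mean $\Sigma$. If $\nu>m$, some mixture of two groups is strictly better than every single group.
\item[(b)] In the setting of Theorem \ref{thm4}, let $\tilde\nu_n$ be the degrees of freedom of the single Wishart law that maximizes the expected log likelihood. Then
$$
\liminf_{n\to\infty}\frac{\tilde\nu_n}{m_n}\ge\frac{K+1}2 .
$$
\end{enumerate}
\end{theorem}

Part (a) holds at every sample size, although the spurious group may have very small weight. The quantity $\tilde\nu_n$ is the population version of the fitted value $\lambda n$ of Ren and Barnett for one group. For $K\ge2$ and long series, both $n$ and this fitted value exceed the threshold.

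\section{Conclusion}

The number $m$ in \eqref{m} decides both whether a Wishart model for a sample autocovariance matrix is conservative and whether its likelihood keeps a homogeneous population together. For the window matrix it suggests the choice $\lambda=1/M$, which can be computed from autoregressive coefficients.

The constant and exponents in Theorem \ref{thm2}(b) are crude, so the resulting $n_0$ is far beyond practical sample sizes. At practical sizes we have proved the full comparison for circular series, and Theorems \ref{thm2}(a) and \ref{thm5}(a) for ordinary series. We do not know whether Theorem \ref{thm4} holds for every $n$.

\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proof of Theorem \ref{thm1}}

We run a Markov process that preserves convexity from the Wishart law to the law of the sum. Comparison through propagation of convexity is a known method (El Karoui et al., 1998; Arnaudon et al., 2008), and our process is built from the gamma Ornstein--Uhlenbeck processes of Barndorff-Nielsen and Shephard (2001). The new ingredient is identity \eqref{key}.

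\paragraph{Reduction to rank one.}
Write $\rho_j=\sum_kt_ku_ku_k^T$ with unit vectors $u_k$ and $t_k\ge0$, and let $t_0=1-\tr\rho_j$. Split $\chi^2_{a_j}$ into independent summands $\chi^2_{a_jt_k}$, $0\le k\le K$. Given their sum, the $k$th summand has mean $t_k\chi^2_{a_j}$. By Jensen's inequality, replacing $\chi^2_{a_j}\rho_j$ with $\sum_{k\ge1}\chi^2_{a_jt_k}u_ku_k^T$ increases the total in convex order. After halving and relabeling, it suffices to prove $X\cx W$, where
$$
X=\sum_jg_ju_ju_j^T,\qquad |u_j|=1,\qquad\sum_js_ju_ju_j^T=sI,\qquad s=\nu/2,\qquad W=sV_\nu,
$$
and the $g_j$ are independent gamma variables with shapes $s_j$ and scale one.

A convex function is an increasing limit of maxima of finitely many affine functions, and these maxima can be mollified. So we need only treat convex $F$ in the class $\mathcal F$ of smooth functions whose derivatives of each positive order are bounded.

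\paragraph{The process.}
Let $X_t$ decay at unit rate and, at rate $s_j$, jump by $\mathcal Eu_ju_j^T$ with $\mathcal E$ standard exponential. Its generator is
$$
\mathcal L\psi(x)=-D\psi(x)[x]+\sum_js_jE\big[\psi(x+\mathcal Eu_ju_j^T)-\psi(x)\big].
$$
Its semigroup is $P_tF(x)=EF(e^{-t}x+\sum_jg_{j,t}u_ju_j^T)$, where the $g_{j,t}$ are independent and
$$
Ee^{ag_{j,t}}=\Big(\frac{1-ae^{-t}}{1-a}\Big)^{s_j},\qquad a<1 .
$$
Thus $P_t$ preserves convexity and the class $\mathcal F$, and $EP_tF(W)\to EF(X)$ as $t\to\infty$. Also $\frac{\mathrm d}{\mathrm dt}EP_tF(W)=E\mathcal LP_tF(W)$. It remains to show that $E\mathcal L\psi(W)\le0$ for convex $\psi\in\mathcal F$.

\paragraph{The identity.}
Let $y_1,\dots,y_K$ be the columns of $W^{1/2}$, let $H_{jk}$ be the symmetric part of $(I-u_ju_j^T)y_ku_j^T$, and let $T$ be an independent gamma variable with shape two and scale one. We claim that, for all $\psi\in\mathcal F$,
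\begin{equation}\label{key}
E\mathcal L\psi(W)=-\frac1s\sum_{j,k}s_j\,E\,D^2\psi(W+Tu_ju_j^T)[H_{jk},H_{jk}].
\end{equation}
First take $\psi(x)=e^{\tr Ax}$ with $A\in i\mathbb S$. Put $B=I-A$, $b_j=u_j^TBu_j$ and $\Lambda=E\psi(W)=(\det B)^{-s}$. Differentiating in $A$ gives $E[W\psi(W)]=s\Lambda B^{-1}$. Since $AB^{-1}=B^{-1}-I$ and $sI=\sum_js_ju_ju_j^T$,
$$
E\mathcal L\psi(W)=-\Lambda\sum_js_j\big(u_j^TB^{-1}u_j-b_j^{-1}\big).
$$
Let $w_j=(I-u_ju_j^T)Au_j=b_ju_j-Bu_j$. Expanding the quadratic form gives
$$
b_j^{-2}\,w_j^TB^{-1}w_j=u_j^TB^{-1}u_j-b_j^{-1}.
$$
On the other hand, $\sum_k(\tr AH_{jk})^2=w_j^TWw_j$ and $E\exp(Tu_j^TAu_j)=b_j^{-2}$. The right side of \eqref{key} is therefore $-\Lambda\sum_js_jb_j^{-2}w_j^TB^{-1}w_j$, which equals the left side.

Fourier inversion extends \eqref{key} to smooth functions of compact support. A cutoff and dominated convergence extend it to $\mathcal F$. For convex $\psi$ the right side is nonpositive, so $X\cx W$.

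\paragraph{Circular series.}
The discrete Fourier transform gives
$$
U=\sum_{0\le j\le n/2}\chi^2_{a_j}\,\frac{f_j}{n}\,\Sigma^{-1/2}\operatorname{Re}\big[e(\omega_j)e(\omega_j)^*\big]\Sigma^{-1/2},
$$
with independent weights, where $a_j=1$ for $j\in\{0,n/2\}$ and $a_j=2$ otherwise. Taking traces identifies $m$. For $\nu\le m$, the first part applies to $\nu U$. For $\nu>m$, we have $E\exp(\frac m2\tr U)=\infty$ and $E\exp(\frac m2\tr V_\nu)<\infty$, so $\nu$ is not conservative. \qed

\section{Proof of Theorem \ref{thm2}}

\subsection{Part (a)}

The function $\exp(\frac m2\tr x)$ again rules out $\nu>m$.

Now let $\nu\le m$. Write $\Sigma^{-1/2}Z=\mathcal Z(\xi)$, with $\mathcal Z$ linear and $\xi$ standard Gaussian. For $A\in\mathbb S$, define the symmetric matrix $\Psi(A)$ by $\xi^T\Psi(A)\xi=\nu\tr(AU)$. Let $(\xi_j)$ be an orthonormal eigenbasis of $\Psi(A)$, with eigenvalues $\theta_j$, and put $\rho_j=\nu\mathcal Z(\xi_j)\mathcal Z(\xi_j)^T$. Then
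\begin{equation}\label{rho}
\rho_j\succeq0,\qquad\tr\rho_j\le\nu/m\le1,\qquad\sum_j\rho_j=\nu I,\qquad\theta_j=\tr(A\rho_j).
\end{equation}
So $\nu\tr(AU)$ has the law of $\tr(A\sum_j\chi_1^2\rho_j)$ with independent weights, and Theorem \ref{thm1} gives (a). Since $\theta_j^2\le\tr(A^2\rho_j)$, we also have
\begin{equation}\label{psi}
\|\Psi(A)\|\le|A|,\qquad|\Psi(A)|^2\le\nu|A|^2 .
\end{equation}

\subsection{Part (b)}

\paragraph{Reductions.}
It suffices to treat $\nu=\nu_0$. The values in $[\nu_0/2,\nu_0]$ are then covered by doubling $C$. For admissible $\nu<\nu_0/2$, write $\nu_0V_{\nu_0}=W'+W''$ with independent Wishart matrices on $\nu$ and $\nu_0-\nu$ degrees of freedom. Differentiating characteristic functions shows that $E[W'/\nu\mid W'+W'']=V_{\nu_0}$, so $V_{\nu_0}\cx V_\nu$.

Put $V=V_\nu$ and
$$
s=\nu/2,\qquad\eta=\delta/40,\qquad R=10^4K^5/\delta,\qquad\tilde U=\sqrt s\,(U-I).
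$$
By choosing $C$ large, we make $R^3/\sqrt s$ as small a multiple of $\eta$ as we please. All implied constants below are absolute. Condition \eqref{gap} says that $|\Psi(A)|^2\le(1-\delta)\nu|A|^2$. Equivalently, the covariance operator $\mathcal C$ of $\tilde U$ has norm at most $1-\delta$.

Let $F$ be convex. After subtracting an affine function, we may assume that $F\ge0$ and $F(I)=0$. We will prove
\begin{align}
E\big[F(U);|\tilde U|>R\big]&\le\eta\,EF(V),\label{far}\\
E\big[F(U);|\tilde U|\le R\big]&\le e^{-6\eta}EF(V).\label{near}
\end{align}
These suffice, because $\eta+e^{-6\eta}\le1$.

Let $J(x)=\tr x-\log\det x-K$. The density of $V$ with respect to Euclidean volume on $\mathbb S$ is
\begin{equation}\label{dens}
p_\nu(x)=c_\nu(\det x)^{-(K+1)/2}e^{-sJ(x)},\qquad x\succ0,
\end{equation}
where, by Stirling's formula,
$$
c_\nu=(2\pi)^{-K(K-1)/4}\prod_{k=0}^{K-1}\frac{s^se^{-s}}{\Gamma(s-k/2)}=\Big(\frac s{2\pi}\Big)^{d/2}e^{O(K^3/s)} .
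$$
The likelihood ratio of the Wishart law with mean $x$ to the one with mean $I$ is
\begin{equation}\label{LR}
L_x(u)=(\det x)^{-s}\exp\big(s\tr[(I-x^{-1})u]\big).
\end{equation}

\paragraph{Step 1: likelihood ratios have small mean.}
We show that, with $r=\|\log x\|$,
\begin{equation}\label{slack}
EL_x(U)\le\exp\Big(-\frac{\delta s}{3K^2}\min(r,r^2)\Big).
\end{equation}
Assume $r>0$. Let $x^{-1}$ have eigenvalues $e^{\ell_k}$ and orthonormal eigenvectors $u_k$, and set $\ell_0=0$. Apply \eqref{rho} to $A=I-x^{-1}$. For each $j$, the numbers $t_{jk}=u_k^T\rho_ju_k$ and $t_{j0}=1-\tr\rho_j$ form a probability vector, and $1-\theta_j=\sum_{k\ge0}t_{jk}e^{\ell_k}>0$. Also $\sum_jt_{jk}=\nu$ for $k\ge1$. Hence
\begin{equation}\label{amgm}
-2\log EL_x(U)=\sum_j\Big[\log\sum_{k\ge0}t_{jk}e^{\ell_k}-\sum_{k\ge0}t_{jk}\ell_k\Big].
\end{equation}

When $\ell_0,\dots,\ell_K$ are sorted, two neighbors differ by at least $r/K$. This gap splits the indices into two classes. Let $P$ be the projection onto the $u_k$ in the class that does not contain $0$, and let $q_j=\tr(P\rho_j)=\xi_j^T\Psi(P)\xi_j$. Then
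$$
\sum_jq_j(1-q_j)\ge\nu\tr P-|\Psi(P)|^2\ge\delta\nu .
$$
By Jensen's inequality within each class, the $j$th bracket in \eqref{amgm} is at least $\log(1-q+qe^g)-qg$, where $q\in\{q_j,1-q_j\}$ is the mass of the upper class and $g\ge r/K$. This expression vanishes at $g=0$, and its derivative in $g$ is
$$
\frac{q(1-q)(e^g-1)}{1-q+qe^g}\ge q(1-q)(1-e^{-g}).
$$
So the bracket is at least $q_j(1-q_j)(g-1+e^{-g})\ge q_j(1-q_j)\min(g,g^2)/3$. Summing over $j$ proves \eqref{slack}.

\paragraph{Step 2: proof of \eqref{far}.}
Let $u\succ0$ with $t=\sqrt s\,|u-I|>R$, and put $\epsilon=1/(t\sqrt s)$. Let $k_u$ be the density of $x=u^{1/2}(I+H)u^{1/2}$, where $H$ is uniform on $\{|H|\le\epsilon\}$. Its mean is $u$, so $F(u)\le\int F(x)k_u(x)\,\mathrm dx$. The ball contains a cube of side $2\epsilon/\sqrt d$, and therefore
$$
k_u(x)\le(\det u)^{-(K+1)/2}\big(\sqrt d/(2\epsilon)\big)^d .
$$
From \eqref{dens} and \eqref{LR},
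$$
p_\nu(x)L_x(u)=c_\nu(\det x)^{-(K+1)/2}\exp\big(s\tr[(I-x^{-1})(u-x)]\big).
$$
On the support of $k_u$,
$$
\tr[(I-x^{-1})(u-x)]=-\tr[(u-I)H]-\tr[H^2(I+H)^{-1}]\ge-\frac1s-2\epsilon^2\ge-\frac2s .
$$
There we also have $(\det x/\det u)^{(K+1)/2}\le e$. Since $c_\nu\ge e^{-1}(s/2\pi)^{d/2}$ and $d\le K^2$, it follows that
$$
k_u(x)\le e^4(2Kt)^d\,p_\nu(x)L_x(u).
$$

Put $w=\sqrt{s/K}\,|x-I|$ and $w_0=R/(2\sqrt K)$. On the support of $k_u$ we have $\sqrt s\,|x-u|\le1/t+1/\sqrt s\le t/2$, and so $t\le2\sqrt K\,w$. This gives $w\ge w_0$ and $2Kt\le w^2$. Averaging over $U$,
$$
E\big[F(U);|\tilde U|>R\big]\le\int_{w\ge w_0}F(x)\,p_\nu(x)\,e^4w^{2d}\,EL_x(U)\,\mathrm dx .
$$

It remains to bound $e^4w^{2d}EL_x(U)$. We have $r\ge\log(1+w/\sqrt s)$. If $w\le\sqrt s$, then $s\min(r,r^2)\ge w^2/4$. Otherwise, Bernoulli's inequality gives
$$
s\min(r,r^2)\ge\tfrac12s\log(1+w/\sqrt s)\ge\tfrac12\sqrt s\log(1+w).
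$$
As $w\ge w_0$ and $\sqrt s\ge w_0$, both bounds are at least $\frac14w_0\log(1+w)$. Since $\delta w_0/(12K^2)\ge4d$, inequality \eqref{slack} yields $EL_x(U)\le w^{-4d}$. Finally $e^4w^{-2d}\le e^4/w_0\le\eta$, which proves \eqref{far}.

\paragraph{Step 3: proof of \eqref{near}.}
Let $\psi(z)=F(I+z/\sqrt s)$ and $\beta=(1-\delta)^{-1/4}$, so that $e^{10\eta}\le\beta\le2$. Let $G$ be an independent centered Gaussian element of $\mathbb S$ with covariance $\mathrm{Id}-\beta^2\mathcal C$. The eigenvalues of this operator lie in $[\delta/2,1]$, and $\Pr(|G|\le R)\ge1-d/R^2\ge e^{-\eta}$. Convexity, $\psi(0)=0$ and the symmetry of $G$ give
$$
\psi(z)\le\beta^{-1}\psi(\beta z)\le\beta^{-1}E\big[\psi(\beta z+G)\,\big|\,|G|\le R\big].
$$
If $h$ is the density of $\beta\tilde U+G$, it follows that
\begin{equation}\label{smooth}
E\big[F(U);|\tilde U|\le R\big]\le e^{-9\eta}\int_{|z|\le3R}\psi(z)h(z)\,\mathrm dz .
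\end{equation}

We compare $h$ with the standard Gaussian density $\varphi$ on $\mathbb S$. For $\zeta\in\mathbb S+i\mathbb S$ with $|\zeta|\le4R$, extend $\Psi$ linearly and put $T=\beta\Psi(\zeta)/\sqrt s$. By \eqref{psi}, $\|T\|=O(|\zeta|/\sqrt s)$, which is at most $1/2$, and $|T|^2=O(|\zeta|^2)$. We have
$$
E\exp\tr(\zeta\beta\tilde U)=\exp\Big(\sum_{k\ge2}\frac{\tr T^k}{2k}\Big),\qquad|\tr T^k|\le\|T\|^{k-2}|T|^2 .
$$
Since $\beta\tilde U+G$ has identity covariance, its moment generating function satisfies
$$
\mathcal M(\zeta)=\exp\big(\tfrac12\tr\zeta^2+O(R^3/\sqrt s)\big),\qquad|\zeta|\le4R .
$$
Let $z,\theta\in\mathbb S$ with $|z|\le3R$. For $|\theta|\le R$, this gives $|\mathcal M(z+i\theta)|\le e^{\eta+|z|^2/2-|\theta|^2/2}$. For every $\theta$, the Gaussian factor gives
$$
|\mathcal M(z+i\theta)|\le\mathcal M(z)e^{-\delta|\theta|^2/4}\le e^{\eta+|z|^2/2-\delta|\theta|^2/4}.
$$
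Fourier inversion of $y\mapsto e^{\tr zy}h(y)$ at $y=z$ now yields
$$
h(z)\le\frac{e^{-|z|^2}}{(2\pi)^d}\int|\mathcal M(z+i\theta)|\,\mathrm d\theta
\le e^\eta\varphi(z)\Big(1+(4/\delta)^{d/2}e^{-\delta R^2/8}\Big)\le e^{2\eta}\varphi(z).
$$

By Taylor expansion of \eqref{dens}, the density of $\sqrt s\,(V-I)$ on $\{|z|\le3R\}$ is $\varphi(z)e^{O(R^3/\sqrt s)}\ge e^{-\eta}\varphi(z)$. The integral in \eqref{smooth} is therefore at most $e^{3\eta}EF(V)$. This proves \eqref{near}, and with it (b).

\subsection{Part (c)}

Let $Z$ be $6\times3$, with two rows supported on each of the three pairs of columns and with independent $\mathrm N(0,1/2)$ nonzero entries. Then $\Sigma=I$ and $m=2$. Denote the rows by $z_k^T$. Almost surely, the six matrices $z_kz_k^T$ span the symmetric $3\times3$ matrices. Indeed, the relevant determinant is a polynomial, and it is nonzero when the rows are the three coordinate vectors and their three pairwise sums. In particular, $Z$ has rank three.

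Suppose that $U\cx V_2$, and couple them so that $E[V_2\mid Z]=U$. The entries $U_{kk}$ and $[V_2]_{kk}$ have the same law, and hence the same variance, so they are equal almost surely. Since $V_2\succeq0$, the coupling also forces $\ker U\subseteq\ker V_2$. Thus $V_2=ZQZ^T$ for a symmetric $3\times3$ matrix $Q$, and $z_k^T(Q-I)z_k=0$ for all $k$. By the spanning property, $Q=I$. Then $V_2$ has rank three, which is impossible. \qed

\section{Proof of Theorem \ref{thm3}}

\paragraph{Part (a).}
Write $T_N(g)$ for the $N\times N$ Toeplitz matrix with symbol $g$. For bounded symbols, $N^{-1}\tr\prod_lT_N(g_l)\to\int\prod_lg_l$ (Avram, 1988).

Let $y$ be the vector of the $N$ observations used, so that $n\tr(AU)=y^TQy$ for a symmetric $Q$. Put $a=e^*\Sigma_0^{-1/2}A\Sigma_0^{-1/2}e$. For the window matrix, $Q$ differs from $T_N(a)$ by a matrix of bounded rank and norm. For the Toeplitz matrix, $\Sigma\to\Sigma_0$, so $Q=T_N(a_n)$ with $a_n\to a$ uniformly. In both cases, for each $k\ge1$,
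\begin{equation}\label{trace}
n^{-1}\tr\big[(T_N(f)Q)^k\big]\to\int(v^*Av)^k .
\end{equation}
For $A=I$, the eigenvalues of $T_N(f)Q$ are nonnegative and uniformly bounded, and the largest is $n/m_n$. So $\liminf m_n/n>0$. Taking $k$th roots in \eqref{trace} and letting $k\to\infty$ gives $\liminf n/m_n\ge M$.

For the Toeplitz matrix, one column of $Z$ is $n^{-1/2}[0,\dots,0,Y_1]^T$. Hence $n/m_n\ge\gamma(0)[\Sigma^{-1}]_{KK}$.

For the window matrix, take $a_t\in\mathbb C^K$ with $\sum_{t=1}^n|a_t|^2=1$, and put $\hat a(\omega)=\sum_ta_te^{-it\omega}$. Then
\begin{equation}\label{ray}
E\Big|\sum_ta_t^*\Sigma_0^{-1/2}\mathbf y^{(t)}\Big|^2=\int|\hat a^*v|^2\le M .
\end{equation}
The maximum of the left side is $n/m_n$, so $m_n\ge n/M$.

\paragraph{Part (b).}
Set $\alpha_j=0$ for $p<j\le K$. Let $z=e^{i\omega}$ and $\phi(z)=\prod_j(1-\alpha_jz)$, so that $f=\sigma^2/|\phi|^2$. The entries of $\sigma\Sigma_0^{-1/2}e/\phi$ form an orthonormal basis of the space $\{q/\phi:\deg q<K\}$ in $L^2$. So do the Takenaka--Malmquist functions
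$$
\frac{\sqrt{1-|\alpha_k|^2}}{1-\alpha_kz}\prod_{j<k}\frac{z-\bar\alpha_j}{1-\alpha_jz},\qquad k=1,\dots,K.
$$
The sum of the squared moduli does not depend on the basis. Therefore
\begin{equation}\label{poisson}
|v(\omega)|^2=\sum_{j=1}^K\frac{1-|\alpha_j|^2}{|1-\alpha_jz|^2},
\end{equation}
which proves \eqref{AR}.

Let $\omega_0$ maximize $|v|$, and put $v_0=v(\omega_0)/\sqrt M$. The smooth function $|v_0^*v(\omega)|^2$ attains its maximum $M$ at $\omega_0$, so it is at least $M-c|1-e^{i(\omega-\omega_0)}|^2$ for some $c$. In \eqref{ray}, choose $a_t=h_te^{it\omega_0}v_0$ with $h_t$ proportional to $\sin(\pi t/(n+1))$. This gives
$$
n/m_n\ge M-c\sum_{t=1}^{n+1}(h_t-h_{t-1})^2\ge M-c\pi^2/n^2 ,
$$
and so $m_n=n/M+O(1/n)$.

\paragraph{Part (c).}
We have $M\ge\int|v|^2=K$. If equality holds, then $f=K/(e^*\Sigma_0^{-1}e)$ almost everywhere. By the Fej\'er--Riesz theorem, $f$ is then the spectral density of a causal autoregression of order less than $K$. For $k\ge1$, the $k$th Fourier coefficient of \eqref{poisson} is $\sum_j\alpha_j^k$. All of these vanish because $|v|^2$ is constant. So every $\alpha_j$ is zero, and $f$ is constant. \qed

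\section{Proof of Theorem \ref{thm4}}

Necessity is Theorem \ref{thm2}(a). For sufficiency we check the hypotheses of Theorem \ref{thm2}(b) with $\nu_0=m_n$.

For $n\ge K$, $\det\hat\Sigma$ is a nonzero polynomial in a nonsingular Gaussian vector, so $\hat\Sigma\succ0$ almost surely. By \eqref{trace} with $k=2$,
$$
\frac n2\Var\tr(AU)\to\int(v^*Av)^2\le\int|v|^2|Av|^2\le M|A|^2 .
$$
Suppose that both inequalities are equalities for some $A\ne0$. The first makes $v(\omega)$ an eigenvector of $A$ for almost every $\omega$. Some eigenspace then contains nonzero vectors $v(\omega)$ at $K$ distinct frequencies. These are linearly independent by the Vandermonde determinant, so $A$ is a multiple of $I$. The second equality now gives $|v|^2=M$ almost everywhere. Hence $M=K$, contrary to Theorem \ref{thm3}(c).

By compactness, there is a $\delta\in(0,1/2)$ with $\int(v^*Av)^2\le(1-2\delta)M|A|^2$ for all $A$. Pointwise convergence of quadratic forms on $\mathbb S$ is uniform on the unit sphere, and $\limsup m_n/n\le1/M$. So \eqref{gap} holds with $\nu_0=m_n$ for all large $n$. Since $m_n\to\infty$, the size condition also holds for all large $n$. \qed

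\section{Proof of Theorem \ref{thm5}}

\paragraph{Part (a).}
Standardize so that $\Sigma=I$. Relative to one group with mean $I$, a mixture with means $x_g$ and weights $\pi_g$ gains $E\log\sum_g\pi_gL_{x_g}(U)$, with $L_x$ as in \eqref{LR}. No single group gains, because $E\log L_x(U)=-\frac\nu2J(x^{-1})\le0$.

If $\nu\le m$, Theorem \ref{thm2}(a) gives $EL_x(U)\le EL_x(V_\nu)=1$. By Jensen's inequality, no mixture gains.

If $\nu>m$, choose $x=cI$ with $\nu(1-1/c)\ge m$, so that $EL_x(U)=\infty$. As $\epsilon\downarrow0$, monotone convergence gives
$$
\epsilon^{-1}E\log\big(1-\epsilon+\epsilon L_x(U)\big)\to E[L_x(U)-1]=\infty .
$$
The gain is therefore positive for small $\epsilon$.

\paragraph{Part (b).}
For each $\nu$ the best mean is $\Sigma$. By \eqref{dens}, the remaining family is an exponential family in $\nu$, so $\tilde\nu_n$ solves $EJ(V_\nu)=EJ(U)$. The function
$$
EJ(V_\nu)=\sum_{k=0}^{K-1}\Big[\log\frac\nu2-(\log\Gamma)'\Big(\frac{\nu-k}2\Big)\Big]
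$$
decreases from $\infty$ to $0$ and is asymptotic to $d/\nu$.

The function $e^{m_nJ/4}$ is convex. By Theorem \ref{thm4} and \eqref{dens},
$$
E\exp\big(m_nJ(U)/4\big)\le c_{m_n}/c_{m_n/2}\to2^{d/2}.
$$
Since $n/m_n$ is bounded, $nJ(U)$ is uniformly integrable. Also $U\to I$ in probability, and $J(x)\sim|x-I|^2/2$ as $x\to I$. Summing \eqref{trace} with $k=2$ over an orthonormal basis of $\mathbb S$, we get
$$
\limsup nEJ(U)\le\lim\frac n2E|U-I|^2=\int|\operatorname{Re}vv^*|^2\le\int|v|^4\le KM .
$$
Hence $\liminf\tilde\nu_n/n\ge d/(KM)=(K+1)/(2M)$. Together with $\limsup m_n/n\le1/M$, this proves (b). \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arnaudon, M., Breton, J.-C., and Privault, N. (2008), ``Convex ordering for random vectors using predictable representation,'' arXiv:0801.4621.
\item Avram, F. (1988), ``On bilinear forms in Gaussian random variables and Toeplitz matrices,'' \emph{Probability Theory and Related Fields}, 79, 37--45.
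\item Bailly, G., Gaunt, R. E., Ouimet, F., Richards, D., and von Sachs, R. (2026), ``Stein's method for the Wishart distribution,'' arXiv:2606.04859.
\item Barndorff-Nielsen, O. E. and Shephard, N. (2001), ``Non-Gaussian Ornstein--Uhlenbeck-based models and some of their uses in financial economics,'' \emph{Journal of the Royal Statistical Society B}, 63, 167--241.
\item Capon, J. (1969), ``High-resolution frequency-wavenumber spectrum analysis,'' \emph{Proceedings of the IEEE}, 57, 1408--1418.
\item Chen, W.-K., Dafnis, N., and Paouris, G. (2015), ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Advances in Mathematics}, 280, 643--689; arXiv:1306.2410.
\item Eaton, M. L. and Olshen, R. A. (1972), ``Random quotients and the Behrens--Fisher problem,'' \emph{Annals of Mathematical Statistics}, 43, 1852--1860.
\item El Karoui, N., Jeanblanc-Picqu\'e, M., and Shreve, S. E. (1998), ``Robustness of the Black and Scholes formula,'' \emph{Mathematical Finance}, 8, 93--126.
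\item H\'ajek, J. (1957), ``Inequalities for the generalized Student's distribution and their application'' (in Czech), \emph{\v Casopis pro p\v estov\'an\'i matematiky}, 82, 182--194.
\item Khribch, E. M. and Ch\'erief-Abdellatif, B.-E. (2026), ``Convex-order comparison under Bernstein moment bounds: sharp constants and dimensional obstructions,'' arXiv:2609.02398.
\item Li, Z., Castruccio, S., and Zhang, Z. (2026), ``Mixture-of-finite-mixtures Wishart model for clustering covariance matrices with an application to brain functional connectivity,'' arXiv:2605.23207.
\item Marshall, A. W. and Proschan, F. (1965), ``An inequality for convex functions involving majorization,'' \emph{Journal of Mathematical Analysis and Applications}, 12, 87--90.
\item Ninness, B., Hjalmarsson, H., and Gustafsson, F. (1999), ``The fundamental role of general orthonormal bases in system identification,'' \emph{IEEE Transactions on Automatic Control}, 44, 1384--1406.
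\item Pinelis, I. (2025), ``Does the convex order between the distributions of linear functionals imply the convex order between the probability distributions over $\mathbb R^d$?'' arXiv:2510.04269.
\item Ren, B. and Barnett, I. (2020), ``Autoregressive mixture models for clustering time series,'' arXiv:2006.16539.
\item Satterthwaite, F. E. (1946), ``An approximate distribution of estimates of variance components,'' \emph{Biometrics Bulletin}, 2, 110--114.
\item Strassen, V. (1965), ``The existence of probability measures with given marginals,'' \emph{Annals of Mathematical Statistics}, 36, 423--439.
\item Tan, W. Y. and Gupta, R. P. (1983), ``On approximating a linear combination of central Wishart matrices with positive coefficients,'' \emph{Communications in Statistics: Theory and Methods}, 12, 2589--2600.
\item van Handel, R. (2025), ``On the subgaussian comparison theorem,'' preprint.
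\end{list}

\end{document}
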